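\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ISI}{\mathrm{ISI}}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{\textbf{A short proof of the transform from potential densities\\ to age densities in noisy neuronal models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neuronal noise is commonly described either by a Fokker--Planck equation for the membrane potential or by an age-structured equation for the time since the last spike. For a constant input, and an escape rate equal to the hazard of the first passage time, Dumont, Henry and Tarniceriu found two formulas that express the age distribution through the potential density. We obtain both from a single mass balance, one as its derivative and the other as its endpoint value. The same balance shows that each formula holds for all times exactly when the two models have the same firing rate, an identification implicit in the original statement. It also shows that compatible initial data force this equality. The proof applies to weak solutions and does not use the transform in the opposite direction.
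\end{abstract}

\section{Introduction}

A neuron that receives the same stimulus twice does not produce the same spike train twice. Two descriptions of this variability are widespread \cite{GK}. The noisy leaky integrate-and-fire model puts the noise in the input: the potential diffuses until it meets a threshold, and its density $p(t,v)$ obeys a Fokker--Planck (FP) equation. The escape rate model puts the noise in the firing mechanism: spikes occur at a rate that depends on the age, that is, the time since the last spike, and the age density $n(t,a)$ obeys an age-structured (AS) system.

Plesser and Gerstner \cite{PG} related the two models approximately. Exact relations for a constant input are due to Dumont, Henry and Tarniceriu, who expressed $p$ through $n$ in \cite{DHT1} and then $n$ through $p$ in \cite[Theorem~2]{DHT2}. The latter theorem is our subject. A sequel \cite{DHT3} realizes both models as marginals of a joint equation for age and potential; it recovers the first transform but does not rederive the second. A probabilistic approach would begin by identifying $p$ with the law of the process with reset, which is itself a substantial task \cite{LWZZ}. We know of no earlier proof of the theorem other than the original one.

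That proof is formal. It treats the two formulas of the theorem separately and goes through three computations by integration by parts. It also identifies the firing rates of the two systems, which for compatible initial data is justified by the theorem of \cite{DHT1}. Here all of this is replaced by one observation. If $\cP$ is the survivor function, then in either model the probability of having no spike between the times $t-a$ and $t$ is
\[
1-\int_0^a \cP(b)\,(\text{firing rate at time } t-b)\dd b .
\]
For the AS system this is conservation of mass, and for the FP equation it results from one choice of test function. Comparing the two models gives the first formula by differentiation in $a$, the second at $a=t$, and the equality of the rates for compatible data.

The ingredients have their own history. Pairing a forward solution with a backward one is classical \cite{Ga} and is also the tool of \cite{DHT2}. Using the normalization as an equation for the firing rate goes back at least to Gerstner \cite{Ge}. The quotient $n/\cP$ is used in \cite{DHT1}, and tails of the age distribution in \cite{CCDR}. The last remark of \cite{DHT2} deduces conservation of mass from the two formulas; our argument runs that deduction in reverse.

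Sections 2 and 3 fix the equations and the meaning of their solutions. Section 4 contains the theorem and its proof, and Section 5 concludes.

\section{Two descriptions of neuronal noise}

The constants $\mu\in\mathbb R$, $\sigma>0$ and $v_r<1$ are the input, the noise intensity and the reset potential. The threshold is $1$. We write
\[
\pair{f}{g}=\int_{-\infty}^1 f(v)g(v)\dd v,\qquad
L=(\mu-v)\partial_v+\frac{\sigma^2}{2}\partial_v^2 .
\]
All rates are nonnegative and locally integrable on $[0,\infty)$.

\subsection{Diffusive noise. The Fokker--Planck equation}

Consider neurons that are injected at $v_r$ at a rate $\rin$ and leave through the threshold at a rate $\rout$. Their density $q$ and its flux $J=(\mu-v)q-\frac{\sigma^2}{2}\partial_vq$ satisfy
\begin{equation}\label{FP}
\partial_tq+\partial_vJ=\rin(t)\,\delta(v-v_r),\qquad
q(t,1)=0,\quad J(t,1)=\rout(t),\quad J(t,-\infty)=0 .
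\end{equation}
A \emph{solution} is a family $q(t)$, $t\ge0$, of nonnegative densities or measures on $(-\infty,1)$, with locally bounded mass, such that
\begin{equation}\label{weak}
\Big[\pair{\Phi(u)}{q(u)}\Big]_{u=s}^{u=t}
=\int_s^t\Big(\pair{(\partial_u+L)\Phi}{q}+\rin(u)\Phi(u,v_r)-\rout(u)\Phi(u,1)\Big)\dd u
\end{equation}
for all $0\le s\le t$ and all smooth $\Phi$ on $[0,t]\times(-\infty,1]$ that vanish near $v=-\infty$. This covers the weak solutions of \cite{CCP}, to which \cite{DHT2} refers. It also covers classical solutions, for which \eqref{weak} is the integral of the product rule
\[
\partial_t(\Phi q)+\partial_v\Big(\Phi J+\frac{\sigma^2}{2}q\,\partial_v\Phi\Big)
=q\,(\partial_t+L)\Phi+\Phi\,(\partial_tq+\partial_vJ).
\]

The support condition may be dropped when $\Phi$, $\partial_v\Phi$ and $(\partial_u+L)\Phi$ are bounded. Indeed, multiply $\Phi$ by $\chi_k(v)=\chi(v/k)$, where $\chi$ is smooth, equal to $0$ below $-2$ and to $1$ above $-1$. The extra terms $\Phi L\chi_k+\sigma^2\chi_k'\partial_v\Phi$ are uniformly bounded and tend to zero pointwise as $k\to\infty$, so dominated convergence applies.

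The FP model is the case $\rin=\rout$, started from a probability density $p_0$. We call its solution $p$ and its firing rate $r=\rin=\rout$. Taking $\Phi=1$ gives $\pair{1}{p(t)}=1$.

\subsection{Escape noise. The age-structured system}

Given an escape rate $S$ and a probability density $n_0$, the AS system is
\begin{equation}\label{AS}
\partial_tn+\partial_an+S(a)n=0,\qquad
n(t,0)=\rho(t)=\int_0^\infty S(a)n(t,a)\dd a,\qquad n(0,a)=n_0(a).
\end{equation}
Its firing rate is $\rho$, and its survivor function is $\cP(a)=\exp(-\int_0^aS)$. The first equation says that $n/\cP$ depends only on $t-a$. Thus a solution is a function
\begin{equation}\label{char}
n(t,a)=\cP(a)\rho(t-a),\qquad\text{where }\ \rho(-b):=\frac{n_0(b)}{\cP(b)}\ \text{ for } b>0,
\end{equation}
that satisfies the boundary condition $\rho(u)=-\int_{-\infty}^u\cP'(u-s)\rho(s)\dd s$ for almost every $u>0$. Integrating this condition over $(0,t)$ gives
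\[
\int_0^t\rho=\int_{-\infty}^t\big[\cP(\max(-s,0))-\cP(t-s)\big]\rho(s)\dd s
=1+\int_0^t\rho-\int_0^\infty n(t,a)\dd a ,
\]
so $n(t,\cdot)$ also has mass one.

\section{The forward and backward Chapman--Kolmogorov equations}

The forward equation follows a neuron from one spike to the next. Its solution $\varphi(a,v)$ is the solution of \eqref{FP}, with time variable $a$, for $\rin=0$ and $\varphi(0)=\delta(\cdot-v_r)$. Its outflow $\rout$ is the inter-spike interval density $\ISI$. As in \cite{DHT2}, the two models are matched by choosing
\begin{equation}\label{S}
\cP(a)=\pair{1}{\varphi(a)}=1-\int_0^a\ISI(b)\dd b,\qquad S=\frac{\ISI}{\cP}.
\end{equation}
The second equality is \eqref{weak} with $\Phi=1$, and the definition of $S$ presupposes $\cP>0$.

The backward equation governs the probability $\psi(a,v)$ that a neuron started at $v$ stays silent for a time $a$:
\begin{equation}\label{back}
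\partial_a\psi=L\psi,\qquad \psi(0,v)=1,\qquad \psi(a,1)=0,\qquad \partial_v\psi(a,-\infty)=0 .
\end{equation}
Its solution is understood in the usual sense: $\psi$ is bounded and smooth on $(0,\infty)\times(-\infty,1]$, it attains the initial value at each $v<1$, and the boundary conditions hold for $a>0$, the last one locally uniformly. In particular $\partial_v\psi$ is bounded when $a$ stays in a compact subset of $(0,\infty)$.

\section{The analytical link from the FP equation to the AS system}

Following \cite{DHT1,DHT2}, call the initial densities \emph{compatible} if
\begin{equation}\label{comp}
p_0(v)=\int_0^\infty\frac{\varphi(b,v)}{\cP(b)}\,n_0(b)\dd b .
\end{equation}

\begin{theorem}\label{main}
Let $p$ solve the FP model, with firing rate $r$. Let $n$ solve the AS system \eqref{AS} for the escape rate \eqref{S}, with firing rate $\rho$. Let $\psi$ solve \eqref{back}. The following statements are equivalent.
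\begin{itemize}
\item[\rm(i)] The firing rates $r$ and $\rho$ agree almost everywhere on $(0,\infty)$.
\item[\rm(ii)] For every $t>0$, in the sense of distributions on $0<a<t$,
\[
n(t,a)=-\frac{\partial}{\partial a}\int_{-\infty}^1\psi(a,v)\,p(t-a,v)\dd v .
\]
\item[\rm(iii)] For every $t>0$,
\[
\int_t^\infty n(t,a)\dd a=\int_{-\infty}^1\psi(t,v)\,p_0(v)\dd v .
\]
\end{itemize}
All three hold if the initial densities are compatible.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{DHT2} asserts (ii), and asserts (iii) under \eqref{comp}. Both firing rates are denoted there by $r$, and the proof of (ii) uses their equality. Theorem \ref{main} contains that result whether (i) is read as part of the setting or is to be deduced from \eqref{comp}. Remark \ref{needed} shows that (ii) is false for unrelated solutions.
\end{remark}

\begin{proof}
Let $q$ be any solution of \eqref{FP} and let $0\le a\le t$. In \eqref{weak} take $s=t-a$ and $\Phi(u,v)=\psi(t-u+\varepsilon,v)$ with $\varepsilon>0$. Then $(\partial_u+L)\Phi=0$ and $\Phi(u,1)=0$. As $\varepsilon\to0$, dominated convergence gives the mass balance
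\begin{equation}\label{balance}
\pair{1}{q(t)}=\pair{\psi(a)}{q(t-a)}+\int_0^a\psi(b,v_r)\,\rin(t-b)\dd b .
\end{equation}
For $q=\varphi$ it says that
\begin{equation}\label{phi}
\pair{\psi(a)}{\varphi(b)}=\cP(a+b),\qquad a,b\ge0,
\end{equation}
and in particular that $\psi(a,v_r)=\cP(a)$. Since $p$ and $n$ have mass one, \eqref{balance} for $q=p$ and \eqref{char} now give, respectively,
\begin{equation}\label{tails}
\begin{aligned}
\pair{\psi(a)}{p(t-a)}&=1-\int_0^a\cP(b)\,r(t-b)\dd b,\\
\int_a^\infty n(t,b)\dd b&=1-\int_0^a\cP(b)\,\rho(t-b)\dd b .
\end{aligned}
\end{equation}
Differentiating in $a$ and using $\cP>0$ shows that (i) is equivalent to (ii). Setting $a=t$ shows that (i) implies (iii).

Conversely, assume (iii) and put $R(t)=\int_0^t(r-\rho)$. By \eqref{tails} at $a=t$, and by \eqref{S},
\[
0=\int_0^t\cP(b)\,(r-\rho)(t-b)\dd b=R(t)-\int_0^t\ISI(b)\,R(t-b)\dd b .
\]
Hence $\max_{[0,T]}|R|\le(1-\cP(T))\max_{[0,T]}|R|$ for every $T$. So $R=0$, which is (i).

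Finally, \eqref{comp} reads $p_0=\int_0^\infty\varphi(b)\rho(-b)\dd b$. Pair it with the bounded function $\psi(t)$, as in the last step of the proof in \cite{DHT2}. By Fubini's theorem, \eqref{phi} and \eqref{char},
\[
\pair{\psi(t)}{p_0}=\int_0^\infty\cP(t+b)\,\rho(-b)\dd b=\int_t^\infty n(t,a)\dd a ,
\]
which is (iii).
\end{proof}

\begin{remark}
By \eqref{tails}, the integral in (ii) is absolutely continuous in $a$, so (ii) can equally be read as an identity for almost every $a$. If the two rates are continuous and equal on $(0,\infty)$, it holds at every $a\in[0,t)$, with a right derivative at $a=0$.
\end{remark}

\begin{remark}\label{needed}
Some link between the two solutions is indispensable. Take $\mu=v_r=0$ and $\sigma^2=2$, for which the FP model has a classical solution for every continuous probability density $p_0$ with compact support in $(-\infty,1)$ \cite[Theorem~2]{LWZZ}. Fix $n$ and $t>0$. Since $\psi(t,v_r)=\cP(t)>0=\psi(t,1)$, a density concentrated near $v_r$ and one concentrated near $1$ give different values of $\pair{\psi(t)}{p_0}$. For at least one of them (iii) fails, and hence so does (ii).
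\end{remark}

\section{Conclusions}

When the firing rates agree, and in particular for compatible initial data, \eqref{tails} combines the two formulas of \cite{DHT2} into one:
\[
\int_a^\infty n(t,b)\dd b=\int_{-\infty}^1\psi(a,v)\,p(t-a,v)\dd v,\qquad 0\le a\le t .
\]
Both sides count the neurons that have been silent since time $t-a$. The left side recognizes them by their present age, and the right side predicts their number from the potentials at time $t-a$. Apart from conservation of mass, the proof uses the diffusion equations only once, in \eqref{balance}. Like the original theorem, it concerns a constant input; time-dependent inputs are studied by a different method in \cite{DHT3}.

\end{document}
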